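# Threshold Policies for Multi-agent Exploration of a Birth-Death Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of agents that must visit every state of a Birth-Death Markov Decision Process (BDP) in minimum expected time. Chan and Feron proved that one agent starting at a non-terminal state has an optimal threshold policy, and they left the multi-agent case open. We prove that two communicating agents with a common start always have an optimal policy with a common, position-dependent threshold, and that this is false for every larger team. We then prove threshold theorems for teams of any size on homogeneous chains, and for non-communicating teams on arbitrary chains.

## 1 Introduction

This paper asks whether threshold policies remain optimal when a BDP is explored by a team. The objective is the expected "covering time", the time until every state has been visited by some agent.

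For motivation, picture vehicles searching a channel in which the current varies from place to place. Sending one vehicle to each end need not be optimal, because a difficult end may deserve the effort of both. The question is whether it can ever pay to steer two vehicles toward each other.

The closest earlier work is that of Chan and Feron [2]. Their Theorem 2.2 concerns one agent on a chain with no self-transitions at non-terminal states. Until it first reaches an end, the agent should go left below a threshold and right above it. For two agents they prove that greedy actions are optimal from a terminal start, and they propose the generalization of the threshold policy as future work.

Later work on teams concerns general Markov Decision Processes. Nawaz and Ornik [4] give heuristics for covering targets with non-communicating agents, which are optimal in some special cases. Jonáš et al. [3] study the time until some agent reaches a target, and prove PSPACE-hardness with communication and NP-hardness without it. Policies that order particles by position also arise in Aldous's "Up the River" problem [6], where the objective is survival. We know of no earlier threshold theorem for covering by a team.

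Our main result is that two communicating agents have an optimal threshold policy on every chain of the above type (Theorem 2.1). The number two cannot be increased (Theorem 3.1). Larger teams do have optimal thresholds if the chain is homogeneous (Theorem 3.2) or if the agents do not communicate (Theorem 3.3). The last result contains the threshold theorem of [2].

The proof in [2] rests on the unimodality of the value function. For two agents, unimodality in one agent's position fails. Instead we subtract two single-agent value functions from the team's value function. Steering inward would then produce a saddle point, which planarity forbids. The planar step adapts the level-set and $K_{3,3}$ arguments used to prove Tutte's embedding theorem [7], [5], the discrete counterpart of the Radó–Kneser–Choquet theorem.

### 1.1 Notation and Terminology

The states are $\mathcal S=\{1,\dots,n\}$ with $n\ge3$, and $1$ and $n$ are *terminal*. Write $i^+=\min(i+1,n)$ and $i^-=\max(i-1,1)$. The actions at $i$ form a finite nonempty set $\mathcal A(i)\subset[0,1]$. Action $p$ moves an agent to $i^+$ with probability $p$, and to $i^-$ otherwise. With a non-terminal start, this is the "Type 3" BDP of [2].

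Let $l_i=\min\mathcal A(i)$ and $r_i=\max\mathcal A(i)$. An agent *goes left* if it uses $l_i$ and *goes right* if it uses $r_i$. We assume $r_i>0$ for $i<n$ and $l_i<1$ for $i>1$, so that each terminal state can be reached from the other. A BDP is *regular* if all its actions lie in $(0,1)$.

There are $k$ agents. They move simultaneously, once per unit of time, and their transitions are independent given their actions.

## 2 Optimal Two-Agent Covering Policies for Birth-Death Processes

### 2.1 Problem Setup

Until Section 3.3, the agents are identical and communicate: their joint action may depend on the history of the whole team. They start at a common non-terminal state. The visited states then form an interval, so covering amounts to visiting both $1$ and $n$. We set up the problem for general $k$ for later use.

**Definition 2.1** *A joint action is a* threshold action *if every agent goes left or right, and there is a state $\theta$ such that all agents below $\theta$ go left and all agents above $\theta$ go right. A* threshold policy *uses only threshold actions until a terminal state is first reached.*

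The threshold may depend on the agents' positions. Section 3.1 shows that this is necessary even for two agents.

### 2.2 A Dynamic Programming formulation

The system state consists of the positions $\mathbf x\in\mathcal S^k$ and the set of unvisited terminal states. We use the following case of the Stochastic Shortest Path theorem [1]. Suppose there are finitely many states and actions, each step costs one, and some stationary policy terminates almost surely from every state. Then the optimal cost is the unique solution of Bellman's equation, and a stationary policy is optimal exactly when it attains the minimum in that equation everywhere. Here the policy "all go left until $1$ is visited, then all go right" terminates almost surely.

Let $R(\mathbf x)$, $L(\mathbf x)$ and $C(\mathbf x)$ be the minimum expected times for the team to visit $n$, to visit $1$, and to visit both. Current positions count as visited. All three functions are symmetric in the agents.

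We have $C(\mathbf x)=R(\mathbf x)$ if some agent is at $1$, and $C(\mathbf x)=L(\mathbf x)$ if some agent is at $n$. Otherwise

$$C(\mathbf x)=1+\min_{\mathbf p}W_{\mathbf x}(\mathbf p),\tag{1}$$

where $W_{\mathbf x}(\mathbf p)$ is the expected value of $C$ after one step with joint action $\mathbf p$. Since $W_{\mathbf x}$ is affine in each coordinate, some minimizer has every agent going left or right. Covering includes visiting each end, and one option is to visit $n$ first, so

$$\max\{R(\mathbf x),L(\mathbf x)\}\le C(\mathbf x)\le R(\mathbf x)+\max_{\mathbf y}L(\mathbf y).\tag{2}$$

For $0<\varepsilon<\frac12$, the *$\varepsilon$-perturbation* of a BDP replaces each action $p$ by $(1-2\varepsilon)p+\varepsilon$. It is regular.

**Lemma 2.1** *As $\varepsilon\to0$, the functions $R,L,C$ of the $\varepsilon$-perturbation converge to those of the original BDP.*

**Proof:** The cost of the policy "left, then right" solves a linear system that is nonsingular at $\varepsilon=0$. So this cost, and hence the optimal costs, stay bounded as $\varepsilon\to0$. Every subsequential limit of the optimal costs solves the unperturbed Bellman equation, whose solution is unique. ■

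### 2.3 After a terminal state has been reached

Let $T_i$ be the time that an agent who always goes right needs to reach $n$ from $i$, and put $B_t(i)=\mathbb P(T_i>t)$. A path from $i$ to $n$ passes through every state in between, so $B_t(i)$ is nonincreasing in $i$. For two agents, the next lemma is Theorem 3.1 of [2].

**Lemma 2.2** *To visit $n$, it is optimal for all agents to go right. Thus*

$$R(\mathbf x)=\sum_{t\ge0}\prod_{m=1}^kB_t(x_m).$$

*The mirror statement holds for $L$.*

**Proof:** The sum is the cost of the policy in which all agents go right. It is nonincreasing in every coordinate, so going right minimizes its expected value after one step. It therefore solves Bellman's equation. ■

For the rest of Section 2, let $k=2$. The next lemma says that when one agent is at state $1$, an extra step by the other saves at least half a unit of time.

**Lemma 2.3** *Let $f(j)=R(1,j)$. For $j<n$,*

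$$f(j)\ge\tfrac12+r_jf(j^+)+(1-r_j)f(j^-).$$

**Proof:** Let $T'$ be an independent copy of $T_1$. By Lemma 2.2, $f(j)=\mathbb E\min(T',T_j)$. Conditioning on the first step from $j$ gives

$$r_jf(j^+)+(1-r_j)f(j^-)=\mathbb E\min(T',T_j-1).$$

The difference between these expectations is $\mathbb P(T'\ge T_j)\ge\mathbb P(T'\ge T_1)\ge\frac12$. ■

### 2.4 Single-agent potentials

In this subsection the BDP is regular.

**Definition 2.2** *A* potential *is a function $\varphi:\mathcal S\to\mathbb R$ satisfying*

$$\varphi(i)=\tfrac12+\min_{p\in\mathcal A(i)}\{p\varphi(i+1)+(1-p)\varphi(i-1)\},\qquad1<i<n.\tag{3}$$

*Its* slope *at a non-terminal state $i$ is $\Delta\varphi(i)=\varphi(i+1)-\varphi(i-1)$.*

Equation (3) is the weighted single-agent problem of [2], with cost $\frac12$ per step and arbitrary weights at the two ends.

**Lemma 2.4** *Let $x$ be a non-terminal state.*

*a) Every real number is the slope at $x$ of some potential.*

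*b) If two potentials satisfy $\Delta\varphi(x)<\Delta\psi(x)$, then $\psi-\varphi$ is strictly increasing on $\mathcal S$.*

*c) If $\Delta\varphi(x)\le0$, then $\varphi$ is strictly decreasing on $\{x,\dots,n\}$. If $\Delta\varphi(x)\ge0$, then $\varphi$ is strictly increasing on $\{1,\dots,x\}$.*

**Proof:** With $d_i=\varphi(i+1)-\varphi(i)$, equation (3) is equivalent to

$$d_i=\max_{p\in\mathcal A(i)}\frac{(1-p)d_{i-1}-\frac12}{p}.$$

The right side is a strictly increasing continuous bijection of $\mathbb R$ in the variable $d_{i-1}$. So $d_1$ may be chosen freely, and each $d_i$ is an increasing continuous bijection of $d_1$. The same is true of $\Delta\varphi(x)=d_{x-1}+d_x$. This proves a) and b).

The recursion also shows that $d_{i-1}\le0$ implies $d_i<0$. If $d_x\ge0$, then $d_{x-1}>0$ and so $\Delta\varphi(x)>0$. Hence $\Delta\varphi(x)\le0$ forces $d_i<0$ for all $i\ge x$. Likewise, $d_{x-1}\le0$ gives $\Delta\varphi(x)<0$. Hence $\Delta\varphi(x)\ge0$ forces $d_i>0$ for all $i<x$. ■

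**Lemma 2.5** *If a potential $\psi$ has a nonnegative slope somewhere, then $R(1,j)-\psi(j)$ is strictly decreasing in $j$. If a potential $\varphi$ has a nonpositive slope somewhere, then $L(i,n)-\varphi(i)$ is strictly increasing in $i$.*

**Proof:** The statements are mirror images, so we prove the first. Put $g(j)=R(1,j)-\psi(j)$. Lemma 2.4c) gives $\psi(1)<\psi(2)$, and $R$ is nonincreasing, so $g(1)>g(2)$. For $1<j<n$, Lemma 2.3 and (3) give

$$g(j)\ge r_jg(j+1)+(1-r_j)g(j-1).$$

This says that $r_j\big(g(j)-g(j+1)\big)\ge(1-r_j)\big(g(j-1)-g(j)\big)$. The claim follows by induction, since $0<r_j<1$. ■

### 2.5 Before a terminal state has been reached

We now show that the agents never steer toward each other.

**Proposition 2.1** *Let the BDP be regular, let $1<x<y<n$, and let $(p^*,q^*)$ attain the minimum in (1) at $(x,y)$. Then $p^*=l_x$ or $q^*=r_y$.*

**Proof:** Suppose that $p^*>l_x$ and $q^*<r_y$. Write $W=W_{(x,y)}$ and set

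$$s_1=\frac{\partial W}{\partial p}(p^*,q^*),\qquad s_2=\frac{\partial W}{\partial q}(p^*,q^*).$$

Since $W$ is affine in each variable, $p^*$ minimizes $ps_1$ over $\mathcal A(x)$, and $q^*$ minimizes $qs_2$ over $\mathcal A(y)$. In particular, $s_1\le0\le s_2$.

By Lemma 2.4a), there are potentials with $\Delta\varphi(x)=s_1$ and $\Delta\psi(y)=s_2$. Define

$$U(i,j)=C(i,j)-\varphi(i)-\psi(j),\qquad z=(x,y),\qquad c=U(z).$$

Lemma 2.4c) gives $\Delta\varphi(y)<0\le\Delta\psi(y)$, so $\psi-\varphi$ is strictly increasing by Lemma 2.4b). Since $C$ is symmetric,

$$U(i,j)<U(j,i)\quad\text{whenever }i<j.\tag{4}$$

Also $C(1,j)=R(1,j)$ and $C(i,n)=L(i,n)$. By Lemma 2.5,

$$U\text{ strictly decreases toward }(1,n)\text{ along the sides }i=1\text{ and }j=n.\tag{5}$$

*Step 1: a plane graph.* Take as vertices all integer points on the perimeter of the square $[1,n]^2$, and the interior integer points $(i,j)$ with $j-i\equiv y-x\pmod2$. Join consecutive perimeter points. Join each interior vertex to its four diagonal neighbors $(i\pm1,j\pm1)$.

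Drawn as straight segments, these edges do not cross, because the two diagonals of a unit square have opposite parities of $j-i$. Add a vertex $\infty$ outside the square and join it to every perimeter vertex. The result is a plane graph.

*Step 2: a maximum principle.* Let $(i,j)$ be an interior vertex. Let $E(p,q)$ be the expected value of $U$ after one step from $(i,j)$ with actions $(p,q)$. The two costs of $\frac12$ in (3) cancel the cost of $1$ in (1). Therefore:

- if $(p,q)$ attains the minimum in (1), then $U(i,j)\ge E(p,q)$;
- if $p$ and $q$ attain the minima in (3) for $\varphi$ at $i$ and for $\psi$ at $j$, then $U(i,j)\le E(p,q)$.

By regularity, both averages give positive weight to all four neighbors. So an interior vertex has a neighbor with larger $U$ if and only if it has one with smaller $U$.

It follows that every interior vertex has a path to the perimeter along which $U$ does not increase. Move to a lower neighbor if there is one. Otherwise all neighbors have the same value as the current vertex, and we move in direction $(1,1)$. No vertex can repeat, so the path reaches the perimeter. In the same way there is a path to the perimeter along which $U$ does not decrease.

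*Step 3: two connected sets.* Define the vertex sets

$$V^+=\{(i,j):U(i,j)>c\}\cup\{\infty\},\qquad V^-=\{(i,j):i\le j,\ U(i,j)<c\}.$$

By Step 2, $V^+$ is connected. We claim that every vertex of $V^-$ is joined to $(1,n)$ within $V^-$.

Take a nonincreasing path from that vertex to the perimeter. Replace each of its vertices $(i,j)$ with $i>j$ by $(j,i)$. By (4), all resulting vertices lie in $V^-$. Consecutive vertices remain adjacent or become equal: reflection preserves adjacency, and the only edges joining strictly opposite sides of the diagonal have the form $\{(i,i+1),(i+1,i)\}$. The new walk ends on the side $i=1$ or $j=n$. By (5), it continues within $V^-$ to $(1,n)$. This proves the claim.

*Step 4: the neighbors of $z$.* Take $E(p,q)$ at $z$, as a function on $[0,1]^2$. It is affine in each variable, and both partial derivatives vanish at $(p^*,q^*)$ by the choice of slopes.

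Since $p^*$ minimizes $ps_1$, it attains the minimum in (3) for $\varphi$ at $x$. Similarly, $q^*$ attains it for $\psi$ at $y$. So both inequalities of Step 2 apply, and $E(p^*,q^*)=c$. Hence, for some constant $M$,

$$E(p,q)=c+M(p-p^*)(q-q^*).\tag{6}$$

The values of $U$ at the four neighbors of $z$ are the values of (6) at the four corners of $[0,1]^2$.

*Step 5: the case $M\ne0$.* Since $0<p^*,q^*<1$, two opposite neighbors of $z$ have $U<c$ and the other two have $U>c$. A neighbor can have $i>j$ only if $y=x+1$. That neighbor is then $(y,x)$, where $U>c$ by (4). So both lower neighbors lie in $V^-$.

A path between them in $V^-$, together with their edges to $z$, forms a simple closed curve. The other two edges at $z$ leave it on opposite sides. The curve therefore separates two vertices of $V^+$ without meeting $V^+$. This contradicts Step 3.

*Step 6: the case $M=0$.* Now all four neighbors of $z$ have $U=c$, so $y\ge x+2$ by (4). Follow the three rays from $z$ in directions $(-1,-1)$, $(-1,1)$ and $(1,1)$. On the $m$-th ray, let $w_m$ be the first vertex that lies on the perimeter or has a neighbor with $U\ne c$. Then $w_m\ne z$, and $U=c$ along the ray up to and including $w_m$. All these vertices satisfy $j-i\ge2$.

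If $w_m$ is interior, then its neighbors satisfy $i\le j$, and by Step 2 it has neighbors in both $V^+$ and $V^-$. If $w_m$ is on the perimeter, it is adjacent to $\infty\in V^+$. By (5), it also has a neighbor in $V^-$ unless $w_m=(1,n)$.

The first ray misses $(1,n)$, so $V^-$ is nonempty. Step 3 then gives $U(1,n)<c$, so no $w_m$ equals $(1,n)$.

Let $Z$ consist of $z$ and the ray vertices strictly before $w_1,w_2,w_3$. The sets $Z$, $V^+$ and $V^-$ are connected, pairwise disjoint, and contain no $w_m$. Each is adjacent to all three $w_m$. Contracting them gives a $K_{3,3}$ minor of a planar graph, which is impossible. ■

We can now characterize the optimal policy, with no regularity assumption.

**Theorem 2.1** *For two communicating agents with a common start on any Type 3 BDP, there is an optimal stationary threshold policy. Until a terminal state is reached, it uses one of three joint actions at each step: both agents go left, both go right, or the left agent goes left and the right agent goes right. Afterwards both go toward the unvisited terminal state.*

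**Proof:** The last sentence is Lemma 2.2. For the rest, it suffices to show that at every pair of non-terminal positions $x\le y$, one of the three actions attains the minimum in (1).

First let the BDP be regular, and choose a minimizer in which each agent goes left or right. If $x<y$, it is one of the three by Proposition 2.1. If $x=y$, it is one of the three after relabeling the agents.

For a general BDP, apply this to the $\varepsilon$-perturbations. One of the three actions is a minimizer along a sequence $\varepsilon\to0$. By Lemma 2.1, it is a minimizer in the limit. ■

**Remark 2.1** *The proof allows $x$ and $y$ to have different parities. So the theorem also applies to agents that start apart, from the moment the visited states form an interval.*

## 3 Covering Policies for Larger Teams

### 3.1 Arbitrary chains: a counterexample

The proof above needs the space of configurations to be planar. The theorem itself fails as soon as there is a third agent.

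**Theorem 3.1** *For every $k\ge2$ there is a regular BDP with eight states and at most two actions per state that has the following property. Suppose no terminal state has been visited, one agent is at $7$, and each of the others is at $3$ or $5$. Then the unique optimal joint action sends the agents at $3$ and $7$ right and those at $5$ left. If $k\ge3$, every threshold policy is strictly suboptimal from every common non-terminal start.*

**Proof:** Let $\mathcal A(i)=\{l_i,r_i\}$ be as in Table 1. We choose $\delta\in(0,1)$ first, then $N$, and finally perturb.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $l_i$ | $1$ | $1/2$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $r_i$ | $1$ | $1$ | $1/N$ | $1$ | $1$ | $1/N$ | $1-\delta$ | $0$ |

Table 1: The counterexample before perturbation.

An agent going left from $i\ge2$ reaches $1$ in time $i-2+H$, where $H$ is unbounded and has mean $3$. So $0\le L\le9$, and $L$ does not depend on $\delta$ or $N$. Put

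$$\gamma=\min_{\mathbf w\in\{2,\dots,8\}^{k-1}}\big(L(6,\mathbf w)-L(4,\mathbf w)\big).$$

With positive probability, the agent starting at $4$ arrives strictly before all the others. Starting it at $6$ delays it by two steps, so $\gamma>0$. Fix $\delta$ with $(1-\delta)\gamma>11\delta$.

For an agent going right, $T_6$ is twice a geometric variable with success probability $(1-\delta)/N$. In distribution, $T_4=T_6+2$ and $T_2=T_4+\tau$, where $\tau$ is twice an independent geometric variable with success probability $1/N$. For every $\mathbf w\in\{2,4,6\}^{k-1}$, as $N\to\infty$,

$$R(4,\mathbf w)-R(6,\mathbf w)\le2,\qquad R(6,\mathbf w)\to\infty,\qquad R(2,\mathbf w)-R(4,\mathbf w)\to\infty.\tag{7}$$

The first statement is immediate. For the limits, note that $T_6/N$ and $\tau/N$ converge in distribution to exponential variables. Let $T'$ be the first arrival time of the agents starting at $\mathbf w$. The last difference in (7) is the mean of the nonnegative variable

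$$\min(T_4+\tau,T')-\min(T_4,T').$$

Divided by $N$, this variable converges in distribution to one that is positive with positive probability. Fatou's lemma gives the last limit. The same argument applies to $R(6,\mathbf w)=\mathbb E\min(T_6,T')$.

Now take a configuration as in the statement, and consider the slope of $W$ in each agent's action. After one step, the agent from $7$ is at $6$ or $8$, and the others are in $\{2,4,6\}$. If it is at $8$, then $C=L$. If it is at $6$, then $R\le C\le R+9$ by (2).

The slope for the agent at $7$ is at most $9-\min_{\mathbf w}R(6,\mathbf w)$, whatever the others do. This is negative for large $N$. So in every optimal action that agent goes right, and it lands at $6$ with probability $\delta$. Given this, by (7):

- the slope for an agent at $5$ is at least $(1-\delta)\gamma-11\delta>0$;
- the slope for an agent at $3$ is at most $9-\delta\min_{\mathbf w}\big(R(2,\mathbf w)-R(4,\mathbf w)\big)$, which is negative for large $N$.

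Thus the stated action is the unique minimizer. By Lemma 2.1, it remains so in a sufficiently small $\varepsilon$-perturbation, which we take as our BDP.

For $k\ge3$, choose a configuration of this kind with agents at both $3$ and $5$. Its optimal action is not a threshold action. In the perturbed BDP, each move of an agent to a neighboring state has probability at least $\varepsilon$. So from any common non-terminal start, every policy reaches this configuration before a terminal state with positive probability. A threshold policy then takes a strictly suboptimal action. ■

Intuitively, the agent at $7$ is about to reveal which end will be the bottleneck, and the others hedge. Getting past state $3$ is cheap to undo and occasionally very valuable. Getting past state $5$ saves at most two steps.

The case $k=2$ explains Definition 2.1. With its partner at $7$, an agent goes right at $3$ but left at $5$. So the threshold in Theorem 2.1 cannot be fixed in advance, or even chosen as a function of the partner's position alone.

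### 3.2 Homogeneous chains

Call a BDP *homogeneous* if $l_i=l$ and $r_i=r$ for $1<i<n$, and if $r_1\ge r$ and $l_n\le l$. This includes chains with the same actions at every state, as well as their versions with reflecting ends. On such a chain, it never hurts to move two agents of equal parity two states outward each.

**Lemma 3.1** *Let the BDP be homogeneous, let $3\le x\le y\le n-2$ with $x\equiv y\pmod2$, and let $\mathbf w\in\mathcal S^{k-2}$. Then*

$$F(x-2,y+2,\mathbf w)\le F(x,y,\mathbf w)\qquad\text{for }F\in\{R,L,C\}.$$

**Proof:** We begin with $R$. Let $X,Y,X',Y'$ be agents that always go right, starting at $x,y,x-2,y+2$. Drive $X$ and $X'$ by one sequence of independent uniform variables, and $Y$ and $Y'$ by another. An agent at $i$ steps right when its variable is at most $r_i$. Let $\sigma$ be the first time that $X=1$, or $X=Y+2$, or a primed agent is at $n$. This time is finite almost surely.

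By induction, $Y'=Y+2$ and $X'\ge X-2$ up to and including time $\sigma$. Indeed, before $\sigma$ we have $2\le X\le Y$ by parity, and $Y'<n$. So $X,Y,Y'$ are non-terminal, and $Y'$ copies $Y$. Also $r_{X'}\ge r$, so $X'$ steps right whenever $X$ does.

In particular, neither $X$ nor $Y$ reaches $n$ before $\sigma$. At time $\sigma$, one of the following holds:

- a primed agent is at $n$;
- $X=1$, so $X'\ge X$ and $Y'\ge Y$;
- $X=Y+2$, so $X'\ge Y$ and $Y'=X$.

By the strong Markov property and the monotonicity of $B_t$, the primed pair reaches $n$ stochastically no later than the unprimed pair. That is, $B_t(x-2)B_t(y+2)\le B_t(x)B_t(y)$ for all $t$. Lemma 2.2 gives the claim for $R$. The claim for $L$ is its mirror image.

For $C$, let a team $\mathbf a=(X,Y,\mathbf W)$ start at $(x,y,\mathbf w)$ and follow an optimal policy that only goes left or right. Let a second team $\mathbf b=(X-2,Y+2,\mathbf W)$ copy its actions and steps. Stop at the first time $\sigma$ when $X=Y+2$ or $\mathbf b$ contains a terminal state. Before $\sigma$, all agents of both teams are non-terminal. So the copying is legitimate, and $\sigma$ is at most the covering time of the first team.

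If $X=Y+2$ at time $\sigma$, the two configurations agree up to order. Otherwise $3\le X\le Y\le n-2$, and $\mathbf b_\sigma$ contains a terminal state, say $1$. By the first part and (2),

$$C(\mathbf b_\sigma)=R(\mathbf b_\sigma)\le R(\mathbf a_\sigma)\le C(\mathbf a_\sigma).$$

If the terminal state is $n$, use $L$ instead. In every case $C(\mathbf b_\sigma)\le C(\mathbf a_\sigma)$, so

$$C(\mathbf b_0)\le\mathbb E[\sigma+C(\mathbf b_\sigma)]\le\mathbb E[\sigma+C(\mathbf a_\sigma)]=C(\mathbf a_0).$$

■

**Theorem 3.2** *On a homogeneous BDP, any number of communicating agents with a common start have an optimal stationary threshold policy.*

**Proof:** Until a terminal state is reached, all positions have the same parity. At such a configuration, choose a minimizer in (1) in which every agent goes left or right.

Suppose an agent at $x$ goes right and an agent at $y>x$ goes left. Exchange their actions. The probabilities of $(x+1,y+1)$ and $(x-1,y-1)$ do not change, while probability $r-l$ moves from $(x+1,y-1)$ to $(x-1,y+1)$. By Lemma 3.1, the new action is still a minimizer.

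Each exchange increases the sum of the positions of the agents assigned to go right. So the exchanges end, and they end at a threshold action. ■

Bellman's equation therefore needs only $k+1$ of the $2^k$ combinations of left and right.

### 3.3 Agents that do not communicate

Now suppose that each agent observes only its own history. The chain is arbitrary again. The agents may have different starting states and different action sets, each satisfying the assumptions of Section 1.1. We combine a compactness argument like that of [3] with a time-dependent version of the unimodality argument of [2].

**Theorem 3.3** *For any number of non-communicating agents, there is an optimal choice of policies of the following form. Agent $m$ has a threshold $\theta_m(t,I)$ that depends only on the time $t$ and on the interval $I$ it has itself visited. It goes left below the threshold, right above it, and left or right at it.*

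**Proof:** By conditioning on any randomization, it suffices to consider deterministic policies. Such a policy assigns an action to each finite history, so the $k$-tuples of policies form a compact product of finite sets. If $T$ is the covering time, each $\mathbb P(T>t)$ is continuous on this space. So $\mathbb ET=\sum_{t\ge0}\mathbb P(T>t)$ is lower semicontinuous and has a minimizer.

We show that when the other policies are fixed, any one agent has a best response of the stated form. Replacing the policies of a minimizer one at a time then proves the theorem.

Let $c_t(I)$ be the probability that $I$, together with the states visited by the other agents up to time $t$, fails to cover $\mathcal S$. It does not increase when $I$ grows, and $c_t(\mathcal S)=0$. The other agents move independently of ours. So $\mathbb ET=\mathbb E\sum_tc_t(I_t)$, where $I_t$ is our agent's visited interval.

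Let $u_t(i,I)$ be the optimal cost from time $t$ on, given position $i$ and visited interval $I$. It is finite because the agent can cover the chain alone. Conditioning on one step gives

$$u_t(i,I)=c_t(I)+\min_{p\in\mathcal A(i)}\{p\,v(i^+)+(1-p)v(i^-)\},\qquad v(j)=u_{t+1}(j,I\cup\{j\}).\tag{8}$$

Here $v$ is defined on the interval $J$ consisting of $I$ and its neighbors in $\mathcal S$. Any policy that attains the minimum in (8) is optimal: since $u\ge0$, its cost over every finite horizon is at most $u$.

An agent at time $t$ can run, one step early, the policy that is optimal at time $t+1$. At every later time it has then visited at least the same states. Hence

$$u_t(i,I)\le c_t(I)+u_{t+1}(i,I).\tag{9}$$

Take $j_1<j<j_2$ in $J$. Run an optimal policy from $(j,I)$ at time $t+1$, and let $\sigma$ be the first time it reaches $j_1$ or $j_2$. Before $\sigma$, the visited interval is still $I$. If it reaches $j_h$, then the cost so far plus the optimal remaining cost is

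$$\sum_{s=t+1}^{\sigma-1}c_s(I)+u_\sigma(j_h,I\cup\{j_h\})\ge v(j_h).$$

The inequality follows from $c_s(I)\ge c_s(I\cup\{j_h\})$ and repeated use of (9). If $\sigma=\infty$, the cost is $\sum_{s>t}c_s(I)$, which is at least $v(j_1)$. Taking expectations gives

$$v(j)\ge\min\{v(j_1),v(j_2)\}.$$

Let $\theta(t,I)$ maximize $v$ on $J$. Then $v$ is nondecreasing up to $\theta(t,I)$ and nonincreasing after it. So going left attains the minimum in (8) below $\theta(t,I)$, and going right attains it above. At $\theta(t,I)$ itself, one of the two does, because the expression is affine in $p$. ■

**Remark 3.1** *For $k=1$, and before a terminal state is reached, $v$ is the restriction of one function on $\mathcal S$ that does not depend on $t$ or $I$. The threshold can then be taken constant, which gives the optimal threshold policy of Theorem 2.2 in [2].*

## 4 Conclusion and Future Directions

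Communicating agents with a common start have an optimal threshold policy on every Type 3 BDP if and only if there are at most two of them. For teams of any size, thresholds are optimal on homogeneous chains and in the absence of communication.

We have not determined how the two-agent threshold moves. In particular, we do not know whether an agent at a fixed state switches at most once, from right to left, as its partner moves right. We have also not treated communicating agents separated by unvisited states, or self-transitions at non-terminal states. The latter case needs a different formulation, since greedy actions can fail there even for one agent [2].

## References

[1] Bertsekas, D. P. and Tsitsiklis, J. N. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3), pp. 580–595, 1991.

[2] Chan, T. C. Y. and Feron, E. Single and Multi-agent Exploration of a Markov Decision Process.

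[3] Jonáš, M., Kučera, A., Kůr, V., Mačák, J. and Řehák, V. Multiagent Stochastic Shortest Path Problem. arXiv:2605.06056, 2026.

[4] Nawaz, F. and Ornik, M. Multi-agent, Multi-target Path Planning in Markov Decision Processes. *IEEE Transactions on Automatic Control*, 2023. arXiv:2205.15841.

[5] Spielman, D. A. Tutte's Theorem. *Spectral Graph Theory*, Lecture 9, Yale University, 2015.

[6] Tang, W. and Tsai, L.-C. Optimal surviving strategy for drifted Brownian motions with absorption. *Annals of Probability* 46(3), 2018. arXiv:1512.04493.

[7] Tutte, W. T. How to draw a graph. *Proceedings of the London Mathematical Society* (3) 13, pp. 743–767, 1963.
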